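# A short proof of strong convergence for relaxed and composite viscosity methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We give one short proof of the four strong convergence theorems of Ceng, Al-Otaibi, Ansari and Latif on relaxed and composite viscosity methods. These methods seek a point that solves a system of variational inequalities, is fixed by infinitely many nonexpansive mappings, and is a zero of an accretive operator satisfying a range condition. Such a point is assumed to exist, and the space is uniformly convex with a uniformly Gâteaux differentiable norm. The limit is obtained by minimizing the upper limit of weighted means of squared distances to the iterates. The proof needs no auxiliary implicit path, Banach limit, estimate of consecutive iterates, or monotonicity case analysis. The original conditions on the variation of the parameters are not used.

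## 1 Introduction

A system of two variational inequalities can often be written as the fixed point equation of one nonexpansive mapping. Ceng, Wang and Yao [2] used this reformulation in Hilbert spaces, and a short proof of their theorem appeared in [3]. Zeros of an accretive operator are also fixed points, namely those of its resolvents. Both problems can therefore be combined with a common fixed point problem in a single iteration.

In 2014, Ceng, Al-Otaibi, Ansari and Latif [1] proposed four such iterations in Banach spaces. Their main result is [1, Theorem 4.1], and its companions are [1, Theorems 4.2, 5.1 and 5.2]. The four proofs occupy most of 67 pages. Each first shows that $x_{n+1}-x_n\to0$, then treats the residual of each operator, and finally compares the iterates with an implicit path $z_t=tf(z_t)+(1-t)Vz_t$. The convergence of this path is quoted, and goes back to Reich [4] and to Takahashi and Ueda [5].

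We know of no earlier simplification devoted to these theorems. The closest general work is that of Aoyama and Toyoda [6, 7], which extends a theorem of Saejung [8]. They treat Halpern and viscosity iterations for strongly nonexpansive sequences, assuming about the step sizes only that $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Maingé's lemma [9] replaces the estimate of consecutive iterates, but the limit still comes from the convergence theorem for the implicit path.

In this paper we work with the iterates alone. Their basic recurrence determines a weighted mean, and all residuals tend to zero in that mean. Hence the asymptotic mean squared distance to the iterates has a minimizer that is a common solution. Testing minimality in one direction shows that the whole sequence converges to it. This argument is Proposition 4.1, and each of the four theorems follows by a brief verification. Apart from the contraction principle, the only outside results needed are the textbook facts recalled in Section 2. Remarks 4.1 and 4.2 compare the proof with earlier ones and credit the borrowed ideas.

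## 2 Preliminaries

Throughout, $X$ is a real uniformly convex Banach space with a uniformly Gâteaux differentiable norm. This includes every uniformly convex and 2-uniformly smooth space. The set $C\subset X$ is nonempty, closed and convex, $f:C\to C$ is a contraction with coefficient $\rho\in(0,1)$, and $\tau=1-\rho$. The normalized duality mapping $J$ is determined by $\langle x,J(x)\rangle=\|x\|^2=\|J(x)\|^2$.

We use two textbook facts; see [10].

- **(F1)** $X$ is reflexive and strictly convex. Thus a continuous, convex, coercive function on $C$ attains its minimum, and a nonempty closed convex set has exactly one point nearest to any given point.
- **(F2)** $J$ is single-valued, and for each $h\in X$ the function $x\mapsto\langle h,J(x)\rangle$ is uniformly continuous on bounded sets.

From $2\langle x,J(x-y)\rangle\le\|x\|^2+\|x-y\|^2$ we get
$$\|x-y\|^2\le\|x\|^2-2\langle y,J(x-y)\rangle. \tag{2.1}$$

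Let $A\subset X\times X$ be *accretive*, that is, $\langle a-a',J(x-x')\rangle\ge0$ whenever $a\in Ax$ and $a'\in Ax'$. Pairing with $J(x-x')$ gives
$$\|x-x'\|\le\|x-x'+s(a-a')\|,\qquad s\ge0. \tag{2.2}$$
Hence $J_r=(I+rA)^{-1}$ is single-valued and nonexpansive on $R(I+rA)$. We always assume
$$\overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA).$$
Then $J_r$ maps $C$ into $C$ and has fixed point set $A^{-1}0$.

Given nonexpansive mappings $T_k:C\to C$ and numbers $\lambda_k\in(0,1)$, $k\ge0$, the *$W$-mappings* [11] are defined by
$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I\quad(0\le k\le n),\qquad W_n=U_{n,0}. \tag{2.3}$$
Each $U_{n,k}$ is nonexpansive and fixes every common fixed point of the $T_i$.

The following terms refer to a point $p$, a number $d\ge0$ and an infinite set $N$ of indices, with all limits taken along $N$.

- A sequence $u_n$ is *inner* if $\limsup\|u_n-p\|\le d$.
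- It is *extremal* if $\|u_n-p\|\to d$.
- We write $u_n\sim v_n$ if $u_n-v_n\to0$.

Both properties are preserved by $\sim$. A convex combination of finitely many inner sequences is inner. If $u_n$ is inner and the mappings $R_n$ are nonexpansive and fix $p$, then $R_nu_n$ is inner. If moreover $R_nu_n$ is extremal, then so is $u_n$.

**Lemma 2.1** *Let an extremal sequence $w_n$ be a convex combination of finitely many inner sequences. If $u_n$ is one of them and its coefficient $t_n$ satisfies $\liminf t_n>0$, then $u_n\sim w_n$.*

*Proof* We may assume $p=0$ and $d>0$. Write $w_n=t_nu_n+(1-t_n)v_n$ with $v_n$ inner. Then
$$t_n\|u_n+w_n\|=\|(1+t_n)w_n-(1-t_n)v_n\|\ge2t_nd-o(1),$$
so $\liminf\|u_n+w_n\|\ge2d$. Since $\max\{\|u_n\|,\|w_n\|\}\to d$, uniform convexity gives $u_n-w_n\to0$. □

Let $\theta_n\in(0,1)$ satisfy $\sum\theta_n=\infty$. Put $P_0=1$ and $P_{n+1}=P_n/(1-\theta_n)$, so that $P_n\uparrow\infty$. For a real sequence $a_k$ define
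$$M_n[a_k]=\frac1{P_n}\sum_{k=0}^{n-1}(P_{k+1}-P_k)\,a_k. \tag{2.4}$$
The weights are positive and have sum $1-1/P_n$.

**Lemma 2.2**

(a) *$\limsup M_n[a_k]\le\limsup a_n$.*

(b) *If $s_{n+1}\le(1-\theta_n)s_n+\theta_na_n$ for all $n$, then $s_n\le s_0/P_n+M_n[a_k]$.*

*Proof* For (a), the weight of each fixed index tends to $0$, while the total weight tends to $1$. For (b), multiply by $P_{n+1}$ to obtain $P_{n+1}s_{n+1}\le P_ns_n+(P_{n+1}-P_n)a_n$, and sum. □

## 3 Formulations

Let $B_1,B_2:C\to X$ and $\mu_1,\mu_2>0$. The system studied in [1] asks for $x^*,y^*\in C$ such that, for all $x\in C$,
$$\langle\mu_1B_1y^*+x^*-y^*,J(x-x^*)\rangle\ge0,\qquad\langle\mu_2B_2x^*+y^*-x^*,J(x-y^*)\rangle\ge0.$$
It enters the theorems of [1] only through the mapping
$$G=\Pi_C(I-\mu_1B_1)\Pi_C(I-\mu_2B_2) \tag{3.1}$$
and the set $\Omega=\operatorname{Fix}(G)$, where $\Pi_C$ is a sunny nonexpansive retraction of $X$ onto $C$.

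**Lemma 3.1** *The mapping (3.1) is nonexpansive in each of the following cases, where the conditions are imposed for $i=1,2$ and all $x,y\in C$.*

(a) *$X$ is 2-uniformly smooth with constant $\kappa$, meaning that*
$$\|u+v\|^2\le\|u\|^2+2\langle v,J(u)\rangle+2\kappa^2\|v\|^2\qquad(u,v\in X).$$
*Moreover, $0<\mu_i\le\eta_i/\kappa^2$ and $B_i$ is $\eta_i$-inverse strongly accretive:*
$$\langle B_ix-B_iy,J(x-y)\rangle\ge\eta_i\|B_ix-B_iy\|^2.$$

(b) *$0<\mu_i\le1$, and $B_i$ is $\eta_i$-strongly accretive and $\zeta_i$-strictly pseudocontractive, with $\eta_i,\zeta_i\in(0,1)$ and $\eta_i+\zeta_i\ge1$:*
$$\eta_i\|x-y\|^2\le\langle B_ix-B_iy,J(x-y)\rangle\le\|x-y\|^2-\zeta_i\|(I-B_i)x-(I-B_i)y\|^2.$$

*Proof* Put $u=x-y$ and $v=B_ix-B_iy$. It suffices to show $\|u-\mu_iv\|\le\|u\|$. In case (a),
$$\|u-\mu_iv\|^2\le\|u\|^2-2\mu_i(\eta_i-\kappa^2\mu_i)\|v\|^2\le\|u\|^2.$$
In case (b), $\zeta_i\|u-v\|^2\le(1-\eta_i)\|u\|^2\le\zeta_i\|u\|^2$, and $u-\mu_iv$ is a convex combination of $u$ and $u-v$. □

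Nothing else about (3.1) will be used. From now on, **$G:C\to C$ is any nonexpansive mapping** and $\Omega=\operatorname{Fix}(G)$. The next lemma separates the composite operators in the algorithms into their factors.

**Lemma 3.2** *Let $y_n\in C$ be extremal with respect to $p,d,N$.*

(a) *Suppose $p\in\Omega\cap A^{-1}0$, $r_n>0$ and $\liminf r_n>0$. If $J_{r_n}Gy_n\sim y_n$, then $Gy_n\sim y_n$ and $J_1y_n\sim y_n$.*

(b) *Suppose $p\in\bigcap_k\operatorname{Fix}(T_k)$. If $W_ny_n\sim y_n$, then $T_ky_n\sim y_n$ for every $k$.*

*Proof* (a) Put $w_n=J_{r_n}Gy_n$ and $a_n=(Gy_n-w_n)/r_n\in Aw_n$. The midpoint
$$m_n=\tfrac12(w_n+Gy_n)=w_n+\tfrac12r_na_n$$
is inner. Since $0\in Ap$, (2.2) gives $\|m_n-p\|\ge\|w_n-p\|\to d$, so $m_n$ is extremal. By Lemma 2.1, $Gy_n\sim m_n\sim w_n\sim y_n$. In particular, $a_n\to0$. Therefore
$$J_1y_n\sim J_1(w_n+a_n)=w_n\sim y_n.$$

(b) Suppose $U_{n,k}y_n\sim y_n$, as is the case for $k=0$. Since $\lambda_k>0$, (2.3) gives $T_kU_{n,k+1}y_n\sim y_n$. Hence $U_{n,k+1}y_n$ is extremal. For $n>k$ it is a convex combination of two inner sequences, in which $y_n$ has coefficient $1-\lambda_{k+1}>0$. Lemma 2.1 yields $U_{n,k+1}y_n\sim y_n$, and so
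$$T_ky_n\sim T_kU_{n,k+1}y_n\sim y_n.$$
Induction on $k$ finishes the proof. □

## 4 Relaxed viscosity algorithms and their convergence

We first prove the criterion that serves all four algorithms.

**Proposition 4.1** *Let $\mathcal T$ be a family of nonexpansive self-mappings of $C$ with common fixed point set $F\ne\emptyset$. Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Suppose that $x_n,u_n,v_n\in C$ satisfy*
$$x_{n+1}=\alpha_nf(u_n)+(1-\alpha_n)v_n$$
*and the following conditions.*

- **(A1)** *$\|v_n-p\|\le\|x_n-p\|$ for all $n$ and all $p\in F$.*
- **(A2)** *Either $\|u_n-p\|\le\|x_n-p\|$ for all $n$ and all $p\in F$ (explicit case), or $u_n=x_{n+1}$ for all $n$ (implicit case).*
- **(A3)** *Whenever $x_n$ and $x_{n+1}$ are both extremal with respect to the same $p\in F$, $d$ and $N$, we have $Tx_{n+1}\sim x_{n+1}$ along $N$ for every $T\in\mathcal T$.*

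*Then $x_n$ converges strongly to the unique $q\in F$ such that*
$$\langle q-f(q),J(q-p)\rangle\le0,\qquad\forall p\in F. \tag{4.1}$$

*Proof* **Step 1: the recurrence.** For $p\in F$ put
$$d_n=\|x_n-p\|,\qquad b_n=\langle f(p)-p,J(x_{n+1}-p)\rangle.$$
Pairing $x_{n+1}-p$ with $J(x_{n+1}-p)$ and using (A1), we get
$$d_{n+1}^2\le(1-\alpha_n)d_nd_{n+1}+\alpha_n\langle f(u_n)-p,J(x_{n+1}-p)\rangle. \tag{4.2}$$
The last pairing is at most $\rho\|u_n-p\|d_{n+1}+b_n$. By (A2),
$$d_{n+1}^2\le(1-\theta_n)d_nd_{n+1}+\theta_nb_n/\tau, \tag{4.3}$$
where $\theta_n=\tau\alpha_n$ in the explicit case and $\theta_n=\tau\alpha_n/(1-\rho\alpha_n)$ in the implicit case. In both cases $\tau\alpha_n\le\theta_n\le\alpha_n$. Let $M_n$ be the means (2.4) for these $\theta_n$. They do not depend on $p$.

**Step 2: the residuals vanish in the mean.** Fix $p\in F$ and put $L=\|f(p)-p\|/\tau$. Since $b_n/\tau\le Ld_{n+1}$, (4.3) gives $d_{n+1}\le(1-\theta_n)d_n+\theta_nL$. Define the slack $e_n\ge0$ by
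$$d_{n+1}=(1-\theta_n)d_n+\theta_n(L-e_n).$$
Lemma 2.2(b) yields
$$d_n+M_n[e_k]\le d_0+L. \tag{4.4}$$
In particular, $x_n$ is bounded.

Let $T\in\mathcal T$ and $g_n=\|x_{n+1}-Tx_{n+1}\|\le2d_{n+1}$. Given $\varepsilon>0$, we claim that $g_n\le\varepsilon+\varepsilon e_n$ for all large $n$. Otherwise there is an infinite set $N$ on which $g_n>\varepsilon$ and $e_n$ is bounded. Along $N$,
$$d_{n+1}-d_n=\theta_n(L-e_n-d_n)\to0.$$
After thinning $N$ so that $d_n$ converges, this contradicts (A3).

The claim, Lemma 2.2(a) and (4.4) give $\limsup M_n[g_k]\le\varepsilon(1+d_0+L)$. Hence $M_n[g_k]\to0$.

**Step 3: choice of $q$.** Define
$$\Phi(z)=\limsup_{n\to\infty}M_n\big[\|x_{k+1}-z\|^2\big],\qquad z\in C.$$
This function is convex. It is continuous and coercive because $x_n$ is bounded. By (F1), its set $K$ of minimizers is nonempty, closed and convex.

For $T\in\mathcal T$ we have $\|x_{k+1}-Tz\|\le\|x_{k+1}-z\|+g_k$, and thus, for fixed $z$,
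$$\|x_{k+1}-Tz\|^2\le\|x_{k+1}-z\|^2+O(g_k).$$
Step 2 gives $\Phi(Tz)\le\Phi(z)$, so $T(K)\subset K$. Let $q$ be the point of $K$ nearest to $p$. Since $Tq\in K$ and $\|Tq-p\|\le\|q-p\|$, we have $Tq=q$. Thus $q\in F$.

**Step 4: convergence.** Now take $p=q$ in the definitions of $d_n$ and $b_n$. From (4.3) and $2d_nd_{n+1}\le d_n^2+d_{n+1}^2$,
$$d_{n+1}^2\le(1-\theta_n)d_n^2+\theta_n\big(2b_n/\tau-d_{n+1}^2\big).$$
By Lemma 2.2(b),
$$\tau d_n^2+\tau M_n[d_{k+1}^2]\le2M_n[b_k]+o(1). \tag{4.5}$$

Put $h=f(q)-q$, so that $q+th\in C$ for $0<t<1$. By (2.1) and (F2),
$$\|x_{k+1}-q-th\|^2\le d_{k+1}^2-2t\langle h,J(x_{k+1}-q-th)\rangle\le d_{k+1}^2-2tb_k+t\omega(t),$$
where $\omega(t)\ge0$ is independent of $k$ and $\omega(t)\to0$ as $t\downarrow0$. Apply $M_n$ and use (4.5). For fixed $t$, as $n\to\infty$,
$$M_n\big[\|x_{k+1}-q-th\|^2\big]+t\tau d_n^2\le(1-t\tau)M_n[d_{k+1}^2]+t\omega(t)+o(1). \tag{4.6}$$

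Dropping the second term on the left and using minimality, we obtain
$$\Phi(q)\le\Phi(q+th)\le(1-t\tau)\Phi(q)+t\omega(t).$$
So $\tau\Phi(q)\le\omega(t)$ for all $t$, and $\Phi(q)=0$. Dropping instead the first term on the left of (4.6) now gives $\tau\limsup d_n^2\le\omega(t)$. Hence $x_n\to q$.

**Step 5: the variational inequality.** Let $p\in F$ be arbitrary again. By (4.2),
$$d_{n+1}^2-d_n^2\le2\alpha_n\big(\langle f(u_n)-p,J(x_{n+1}-p)\rangle-d_nd_{n+1}\big).$$
By (A2), $u_n\to q$, so the expression in parentheses tends to $\langle f(q)-q,J(q-p)\rangle$. If this limit were negative, $\sum\alpha_n=\infty$ would force $d_n^2\to-\infty$. This proves (4.1). If $q'\in F$ is another solution, adding the inequalities for $q$ and $q'$ gives $\tau\|q-q'\|^2\le0$. □

**Assumption 4.1** The numbers $\alpha_n,\beta_n,\gamma_n,\delta_n\in(0,1)$ have sum $1$, $\sigma_n\in[0,1]$, $r_n>0$, and:

(i) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

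(ii) each of $\beta_n,\gamma_n,\delta_n,r_n$ has a positive lower limit.

**Theorem 4.1** *Let $X,C,f,A$ be as in Section 2. Let $G,T_0,T_1,\dots$ be nonexpansive self-mappings of $C$ with*
$$F=\bigcap_k\operatorname{Fix}(T_k)\cap\Omega\cap A^{-1}0\ne\emptyset,$$
*and let $W_n$ be given by (2.3). Suppose that Assumption 4.1 holds and $\liminf\sigma_n>0$. For $x_0\in C$ define*
$$\begin{cases}y_n=\sigma_nx_n+(1-\sigma_n)J_{r_n}Gx_n,\\ x_{n+1}=\alpha_nf(y_n)+\beta_nx_n+\gamma_nW_ny_n+\delta_nJ_{r_n}Gy_n.\end{cases} \tag{4.7}$$
*Then $x_n$ converges strongly to the unique solution $q\in F$ of (4.1). In particular, $\|x_{n+1}-x_n\|\to0$.*

*Proof* We apply Proposition 4.1 with $\mathcal T=\{G,J_1,T_0,T_1,\dots\}$, $u_n=y_n$ and
$$v_n=\frac{\beta_nx_n+\gamma_nW_ny_n+\delta_nJ_{r_n}Gy_n}{1-\alpha_n}.$$
Conditions (A1) and (A2) hold because $G$, $J_{r_n}$ and $W_n$ are nonexpansive and fix each point of $F$.

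For (A3), let $x_n$ and $x_{n+1}$ be extremal. Then $y_n$, $W_ny_n$, $J_{r_n}Gy_n$ and $v_n$ are inner. Hence $x_{n+1}-v_n=\alpha_n(f(y_n)-v_n)\to0$, and $v_n$ is extremal. Lemma 2.1 gives
$$x_{n+1}\sim x_n\sim W_ny_n\sim J_{r_n}Gy_n.$$
Since $W_ny_n$ is extremal, so is $y_n$. Lemma 2.1, applied to the first line of (4.7), gives $y_n\sim x_n$. By Lemma 3.2, $Ty_n\sim y_n$ for every $T\in\mathcal T$. As $x_{n+1}\sim y_n$, (A3) follows. □

**Theorem 4.2** *Keep the hypotheses of Theorem 4.1, except for $\liminf\sigma_n>0$. The same conclusions hold for*
$$\begin{cases}y_n=\sigma_nGx_n+(1-\sigma_n)J_{r_n}Gx_n,\\ x_{n+1}=\alpha_nf(y_n)+\beta_ny_n+\gamma_nW_ny_n+\delta_nJ_{r_n}Gy_n.\end{cases} \tag{4.8}$$

*Proof* Use the same $\mathcal T$ and $u_n=y_n$, and replace $\beta_nx_n$ by $\beta_ny_n$ in $v_n$. Since $\|y_n-p\|\le\|x_n-p\|$ for $p\in F$, (A1) and (A2) hold. If $x_n$ and $x_{n+1}$ are extremal, then $x_{n+1}\sim v_n$ as before, and Lemma 2.1 gives directly
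$$x_{n+1}\sim y_n\sim W_ny_n\sim J_{r_n}Gy_n.$$
Lemma 3.2 yields (A3). □

**Corollary 4.1** *Theorems 4.1 and 4.2 of [1] hold.*

*Proof* Those theorems concern (4.7) and (4.8), with $G$ given by (3.1). Their hypotheses on $B_i$ and $\mu_i$ fall under Lemma 3.1(a) and (b), respectively. For the latter, their interval
$$1-\frac{\zeta_i}{1+\zeta_i}\left(1-\sqrt{\frac{1-\eta_i}{\zeta_i}}\right)\le\mu_i\le1$$
is contained in $(0,1]$. Their parameter conditions include our Assumption 4.1, $\liminf\sigma_n>0$ and $\lambda_k\in(0,1)$. Thus Theorems 4.1 and 4.2 above give both of their conclusions. □

**Remark 4.1** The argument compares with earlier proofs as follows.

(a) It does not use the conditions in [1] on successive differences of the parameters, or the bound $\sup_k\lambda_k<1$. It also removes the requirement that $\beta_n$ be constant, under which [1, Theorems 4.1 and 4.2] assert strong convergence.

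(b) The proof of [1, Theorem 4.1] uses the resolvent identity, the limit of the $W$-mappings, Suzuki's lemma on averaged sequences, separate estimates for the two factors of $G$, Banach limits and the implicit path. None is needed here.

(c) The approach of [7] requires a strongly nonexpansive sequence and a single mapping that represents the common fixed points. For a countable family, that mapping comes from Bruck's lemma [7, Lemma 4.2]. The approach then uses convergence of the implicit path and a comparison with it [7, Lemmas 2.2 and 2.3], a Maingé-type analysis [7, Lemmas 2.9–2.11], and a passage from Halpern to viscosity iterations [7, Lemma 4.7]. Proposition 4.1 replaces this whole chain by one minimization.

**Remark 4.2** Several ingredients are adapted from earlier work.

(a) Minimizing an asymptotic squared distance and differentiating at a minimizer is the classical optimization technique used for the implicit path; see [4, 5, 10]. The nearest point argument in Step 3 is also standard. To our recollection, Y. Song and coauthors have applied this technique to explicit iterates, using Banach limits. What we have not found elsewhere is its use with the recurrence's own means (2.4). These make prior asymptotic regularity unnecessary and give convergence of the whole sequence through (4.6).

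(b) Condition (A3) is modelled on the hypotheses of [7]. That conditions of this kind permit arbitrary variation of $\alpha_n$ is known from [6–8].

(c) Lemma 2.1 is a variant of Schu's lemma [12], and Lemma 2.2 is the computation behind the usual recurrence lemma [13]. Lemma 3.1 is essentially in [1]. The midpoint argument in Lemma 3.2(a) is that of Bruck and Reich [14]. Lemma 3.2(b) is a sequential form of the familiar identification of the fixed points of $W$-mappings; compare [11].

## 5 Composite viscosity algorithms and their convergence

The remaining two algorithms use a convergent sequence of mappings in place of $W_n$.

**Assumption 5.1** The nonexpansive mappings $S_n:C\to C$ converge to $S$ uniformly on bounded subsets of $C$. Moreover, $\operatorname{Fix}(S)=\bigcap_n\operatorname{Fix}(S_n)$ and
$$F=\operatorname{Fix}(S)\cap\Omega\cap A^{-1}0\ne\emptyset.$$

The limit $S$ is a nonexpansive self-mapping of $C$. In this section we take $\mathcal T=\{G,J_1,S\}$.

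**Theorem 5.1** *Let $X,C,f,A$ be as in Section 2, let $G:C\to C$ be nonexpansive, and suppose that Assumptions 4.1 and 5.1 hold. For $x_0\in C$ define*
$$\begin{cases}y_n=\alpha_nf(y_n)+\beta_nx_n+\gamma_nS_nx_n+\delta_nJ_{r_n}Gx_n,\\ x_{n+1}=\sigma_ny_n+(1-\sigma_n)J_{r_n}Gy_n.\end{cases}$$
*Then $x_n$ converges strongly to the unique solution $q\in F$ of (4.1).*

*Proof* The contraction principle determines $y_n$ uniquely. Put $z_0=x_0$ and $z_{n+1}=y_n$. Then
$$z_{n+1}=\alpha_nf(z_{n+1})+(1-\alpha_n)v_n,\qquad v_n=\frac{\beta_nx_n+\gamma_nS_nx_n+\delta_nJ_{r_n}Gx_n}{1-\alpha_n}.$$
For $p\in F$ we have $\|v_n-p\|\le\|x_n-p\|\le\|z_n-p\|$. Thus $z_n$ satisfies (A1) and the implicit case of (A2).

Let $z_n$ and $z_{n+1}$ be extremal. Then $x_n$ is inner and $z_{n+1}\sim v_n$. By Lemma 2.1,
$$z_{n+1}\sim x_n\sim S_nx_n\sim J_{r_n}Gx_n.$$
Lemma 3.2(a) gives $Gx_n\sim x_n\sim J_1x_n$, and Assumption 5.1 gives $Sx_n\sim S_nx_n\sim x_n$. Hence (A3) holds for $z_n$. By Proposition 4.1, $\|x_n-q\|\le\|z_n-q\|\to0$. □

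**Theorem 5.2** *Under the hypotheses of Theorem 5.1, the sequence defined by (4.8), with $S_n$ in place of $W_n$, converges strongly to the unique solution $q\in F$ of (4.1).*

*Proof* As in Theorem 4.2, (A1) and (A2) hold, and extremality of $x_n$ and $x_{n+1}$ implies
$$x_{n+1}\sim y_n\sim S_ny_n\sim J_{r_n}Gy_n.$$
Lemma 3.2(a) and $Sy_n\sim S_ny_n$ give (A3). Proposition 4.1 applies. □

**Corollary 5.1** *Theorems 5.1 and 5.2 of [1] hold.*

*Proof* Their mapping $G$ is nonexpansive by Lemma 3.1, and their parameter conditions include Assumption 4.1. Their hypothesis
$$\sum_{n\ge1}\sup_{x\in D}\|S_nx-S_{n-1}x\|<\infty\qquad\text{for every bounded }D\subset C$$
makes $S_n$ uniformly Cauchy, hence uniformly convergent, on bounded sets. The rest of Assumption 5.1 is assumed there as well. □
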